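\documentclass[]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\ev}[3]{\langle #1|#2|#3\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\begin{frontmatter}
\title{The number of integrations in the entangled numerical shadow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entangled shadow of a Hermitian matrix $A$ acting on $\C^m\otimes\C^n$,
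$2\le m\le n$, is the distribution of $\ev{\psi}{A}{\psi}$ for a random complex
maximally entangled state $\psi$. Dunkl, Gawron, Pawela, Pucha{\l}a and
\.Zyczkowski showed that for two qubits it is a real shadow, and they expressed
real shadows by single integrals of algebraic functions. We show that neither
property extends to any other bipartite system. Let $\iota(m,n)$ be the least $p$
such that the density of every such entangled shadow is a $p$--fold integral of a
semialgebraic function. We prove that $\iota(m,n)\ge2$ unless $m=n=2$, that
$\lfloor (m-1)/4\rfloor^2\le\iota(m,n)<7m^2$ for all $n\ge m$, and that
$\iota(m,n)=m^2-1$ for $n\ge m^5+m^3$. The lower bounds come from matrices whose
shadows contain a high power of the logarithm at a knot.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $A$ be a Hermitian matrix of order $N$ and let $\psi$ be a random unit vector.
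If $\psi$ is uniform on the sphere of $\C^N$, the distribution of
\[
X=\ev{\psi}{A}{\psi}
\]
is called the {\sl numerical shadow} \cite{Shd1} or {\sl numerical measure}
\cite{GS} of $A$. Its density is a $B$--spline. Drawing $\psi$ from a smaller set of
states gives a {\sl restricted shadow} \cite{restricted}, and real vectors give the
{\sl real shadow}.

We are concerned with $N=mn$, where $2\le m\le n$. Vectors of $\C^m\otimes\C^n$ will
be written as $m\times n$ matrices, so that the maximally entangled vectors form the
set
\[
\omega_{m,n}=\{\psi:\ \psi\psi^*=\1/m\}.
\]
It carries a unique probability measure invariant under right multiplication by
$U(n)$. The resulting distribution of $X$ is the {\sl entangled shadow}
$\mathcal{P}^{\rm ent}_A$, introduced in \cite{restricted}. Unless it is a point mass,
it has a density $\rho_A$, which is smooth outside a finite set of {\sl knots}.

By definition the density of a shadow is an integral over a level set, whose
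dimension grows with $N$. Dunkl, Gawron, Pawela, Pucha{\l}a and \.Zyczkowski
\cite{real} found that one integration is enough for the real shadow. For a symmetric
matrix with distinct eigenvalues $a_1,\dots,a_N$, $N>2$, its density at $x$ is a
linear combination of integrals
\begin{equation}\label{eq:real}
\int (s-x)^{N/2-2}\prod_{j=1}^N|s-a_j|^{-1/2}\,ds
\end{equation}
with endpoints among $x,a_1,\dots,a_N$. At most the first power of a logarithm
appears at its knots. They also proved that for $m=n=2$ the entangled shadow of $A$ is
the real shadow of $A$ written in the magic basis. To ask how far these results can be
carried, we allow any formula of the same general kind.

\begin{definition}\label{def:fold}
A function $\rho$ on $\R$ is a {\sl $p$--fold integral} if there is a semialgebraic
function $h:\R\times\R^p\to\R$ such that
\[
\rho(x)=\int_{\R^p}h(x,s)\,ds,
\]
with absolute convergence, for almost every $x$. We denote by $\iota(m,n)$ the least
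$p$ such that $\rho_A$ is a $p$--fold integral for every Hermitian $A$ on
$\C^m\otimes\C^n$ whose entangled shadow is not a point mass.
\end{definition}

A function is semialgebraic if its graph is described by finitely many real
polynomial equations and inequalities. The definition thus admits finite sums, case
distinctions, algebraic limits of integration and arbitrary real constants. The
integrand may depend on $A$ in any way.

Our aim is to determine $\iota(m,n)$. It turns out that two qubits form the only
system with $\iota\le1$. In general $\iota(m,n)$ is of order $m^2$, uniformly in $n$,
and it equals $m^2-1$ as soon as $n\ge m^5+m^3$. We know of no earlier lower bound of
this kind for restricted shadows.

The obstruction we use is that $p$ integrations create at most $p$ logarithms. This
principle is not new. It belongs to the theory of subanalytic integrals
\cite{LR,CLR}. For diagonals of rational functions, Hassani, Maillard and Zenine
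\cite{HMZ} related the number of variables to the highest power of the logarithm, and
Harder and Kramer-Miller \cite{HK} proved a lower bound in these terms. Our
contribution is the construction of Hermitian forms on $\omega_{m,n}$ with many
logarithms, together with a formula which matches them for large $n$.

Sec.~\ref{sec:integrals} collects the facts needed about $p$--fold integrals. In
Sec.~\ref{sec:det} the entangled shadow is expressed through a determinant. The main
result, Theorem~\ref{th:main}, is stated in Sec.~\ref{sec:main}, where its upper bounds
are proved. The three constructions behind the lower bounds occupy
Sec.~\ref{sec:knots}. Proofs of several lemmas are postponed to \ref{sec:proofs}.

\section{Integrals of algebraic functions}\label{sec:integrals}

We write $f\lesssim g$ if $f\le Cg$ with $C$ independent of the variables under
consideration, and $f\asymp g$ if also $g\lesssim f$. A Puiseux series means a
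convergent series in a fractional power of the variable, with finitely many negative
exponents allowed.

\begin{lemma}\label{lem:logs}
Suppose $\rho$ is a $p$--fold integral. There are real Puiseux series $\varphi_j^\pm$
such that for almost all small $x>0$
\begin{equation}\label{eq:expansion}
\rho(\pm x)=\sum_{j=0}^{p}\varphi_j^{\pm}(x)\log^jx .
\end{equation}
\end{lemma}

A derivation from \cite{CLR} is included in \ref{sec:proofs}. Let $q(\rho)$ be the
largest $j$ for which $\varphi_j^+$ or $\varphi_j^-$ is nonzero, with $q(\rho)=0$ if
all of them vanish. Any representation of $\rho$ requires at least $q(\rho)$
integrations.

A logarithm in a density can be detected in its transform, provided one keeps track of
phases. The next lemma is also proved in \ref{sec:proofs}.

\begin{lemma}\label{lem:detect}
Let $X$ be a bounded random variable whose density $\rho$ is a $p$--fold integral for
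some $p$. Let $G(z)=\E(z-X)^{-K}$ with an integer $K\ge2$, and let $j\ge1$ be an
integer. As $\eps\to0_+$,
\begin{enumerate}
\item[(i)] if $|\Im G(\ii\eps)|\asymp|G(\ii\eps)|\asymp\log^j(1/\eps)$, then
$q(\rho)\ge j$;
\item[(ii)] if $|\Re G(\ii\eps)|\asymp|G(\ii\eps)|\asymp\eps^{-1}\log^j(1/\eps)$, then
$q(\rho)\ge j+1$.
\end{enumerate}
\end{lemma}

We also need to recover a density from such a transform. If $K>1$ is real and the
density $\rho$ of $X$ is smooth near $x$, then
\begin{equation}\label{eq:inversion}
\rho(x)=\frac{K-1}{\pi}\,\Re\int_0^\infty\eps^{K-2}\,
\E\big(\eps+\ii(X-x)\big)^{-K}d\eps .
\end{equation}
Indeed, $(K-1)\int_0^\infty\eps^{K-2}(\eps+a)^{-K}d\eps=1/a$ for $\Re a>0$. Put
$a=\delta+\ii(X-x)$, take expectations and real parts, and let $\delta\to0_+$.
Integration by parts shows that $\E(\eps+\ii(X-x))^{-K}$ stays bounded as
$\eps\to0_+$, which justifies the passage to the limit.

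Suppose now that $X=\sum a_jT_j$, where $(T_j)$ has the Dirichlet distribution with
parameters $k_j\in\frac12\mathbb{N}$. This covers the real, complex and quaternion
shadows of Hermitian matrices, and their shadows with respect to the induced measures
on mixed states \cite{real}. We call all of these {\sl Dirichlet shadows}. For
$K=\sum k_j$ the generating function in \cite[Sec.~2]{real} shows that the expectation
in \eqref{eq:inversion} equals $\prod_j(\eps+\ii(a_j-x))^{-k_j}$. The only nonconstant
case with $K\le1$ is the arcsine law, whose density is algebraic. Hence
\begin{equation}\label{eq:dirichlet}
\text{the density of every Dirichlet shadow is a $1$--fold integral.}
\end{equation}
This is the qualitative content of \eqref{eq:real}, with repeated eigenvalues allowed.

\section{Entangled shadow and determinants}\label{sec:det}

From now on
\[
r=m^2-1,\qquad K=N-r,\qquad G(z)=\E(z-X)^{-K},
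\]
where $X$ has the distribution $\mathcal{P}^{\rm ent}_A$. Fix a basis
$\sigma_1,\dots,\sigma_r$ of traceless Hermitian matrices of order $m$ with
$\Tr\,\sigma_a\sigma_b=m\delta_{ab}$, and put $\sigma_0=\1$. For $y\in\R^r$ define
\[
L(y)=\sum_{a=1}^ry_a\,\sigma_a\otimes\1,\qquad P(z,y)=\det\big(z+L(y)-A\big).
\]
Thus $L(y)$ is left multiplication by $\sum y_a\sigma_a$.

On the unit sphere, $\omega_{m,n}$ is the zero set of the map $\mu$ given by
$y\cdot\mu(\psi)=\ev{\psi}{L(y)}{\psi}$. Zero is a regular value of $\mu$. Indeed, if
$y\cdot\mu$ is critical at $\psi\in\omega_{m,n}$, then $L(y)\psi=0$, and $y=0$ because
$\psi$ has rank $m$.

Two facts will control convergence. The first is the inequality \cite{SS}
\begin{equation}\label{eq:SS}
\det(\1+|H+H'|)\le\det(\1+|H|)\det(\1+|H'|).
\end{equation}
The second is that
\begin{equation}\label{eq:weyl}
\int\det(\1+|\Lambda|)^{-s}\,d\Lambda<\infty\qquad\text{for } s>2m-1,
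\end{equation}
where $\Lambda$ runs over Hermitian matrices of order $m$. This follows from the Weyl
integration formula, since the squared Vandermonde determinant is at most
$\prod_j(1+|\lambda_j|)^{2m-2}$. A bounded scalar shift changes the integrand by a
bounded factor, so the integral over traceless $\Lambda$ converges as well.

The next formula plays the role of the generating function of the Dirichlet
distribution. It comes from conditioning a Gaussian vector, a device used for Stiefel
manifolds in \cite{KPW}. For the link between ordinary shadows and reciprocals of
determinants see \cite{Shd1,GS}.

\begin{lemma}\label{lem:det}
Suppose $n\ge2m$ or $m=2$. There is a constant $c=c(m,n)>0$ such that for $\Im z>0$
\begin{equation}\label{eq:det}
G(z)=c\,\ii^{\,r}\int_{\R^r}\frac{dy}{P(z,y)} .
\end{equation}
\end{lemma}

\begin{proof}
For $n\ge2m$ the integral converges absolutely by \eqref{eq:SS} and \eqref{eq:weyl}.
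For $m=2$ the integrand is $O(|y|^{-2n})$ on $\R^3$. Write $z=\ii w$ and
$f(\psi)=\ev{\psi}{A}{\psi}$, and let $\E_\psi$ denote the average over the whole unit
sphere. The Gaussian integral in polar coordinates gives
\begin{equation}\label{eq:gauss}
\frac{\ii^N}{P(z,y)}=\frac1{\Gamma(N)}\int_0^\infty t^{N-1}\,
\E_\psi\, e^{-t(w+\ii f(\psi))+\ii t\,y\cdot\mu(\psi)}\,dt .
\end{equation}
Multiply by $e^{-\delta|y|^2}$ and integrate over $y$. The factor
$e^{\ii t y\cdot\mu}$ turns into $(2\pi)^rg_\delta(t\mu)$, where $g_\delta$ is a
Gaussian approximate identity.

Since zero is a regular value of $\mu$, for continuous $\phi$ the quantity
$t^r\,\E_\psi[\phi\,g_\delta(t\mu)]$ is $O(\max|\phi|)$, uniformly in $t$ and $\delta$.
As $\delta\to0$ it tends to the integral of $\phi$ against a fixed nonzero measure on
$\omega_{m,n}$. This measure is $U(n)$--invariant, because $\mu$ is. By dominated
convergence $\ii^N\int dy/P$ is a positive multiple of
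\[
\E\int_0^\infty t^{K-1}e^{-t(w+\ii X)}dt=\Gamma(K)\,\ii^KG(z),
\]
which is the claim.
\end{proof}

In our examples the singularity of $G$ at zero will be produced at the point $y=0$. The
following lemma, proved in \ref{sec:proofs}, ensures that other points do not cancel it.

\begin{lemma}\label{lem:local}
Suppose $n\ge2m$ or $m=2$. Let $A=A_0+\sum_jt_j\Pi_j$, with finitely many orthogonal
projectors $\Pi_j$ and real parameters $t_j$. Assume that the equations
\begin{equation}\label{eq:hyp}
(L(y)-A_0)\psi=0,\qquad\Pi_j\psi=0\ \text{ for all } j
\end{equation}
have no solution with $\psi\in\omega_{m,n}$ and $y\ne0$. Then for almost all $(t_j)$,
and for every smooth compactly supported $\chi$ equal to $1$ near the origin,
\begin{equation}\label{eq:local}
G(\ii\eps)=c\,\ii^{\,r}\int_{\R^r}\frac{\chi(y)\,dy}{P(\ii\eps,y)}+O(1),
\qquad\eps\to0_+ .
\end{equation}
\end{lemma}

We always take $0\le\chi\le1$.

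\section{The number of integrations}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $2\le m\le n$.
\begin{enumerate}
\item[(a)] $\iota(m,n)\le1$ if and only if $m=n=2$.
\item[(b)] $\lfloor(m-1)/4\rfloor^2\le\iota(m,n)<7m^2$.
\item[(c)] $\iota(m,n)\le m^2-1$ for $n\ge4m-1$, with equality for $n\ge m^5+m^3$.
\end{enumerate}
\end{theorem}

Together with \eqref{eq:dirichlet}, part (a) shows that the magic basis has no
substitute in other dimensions, even in a weak sense.

\begin{corollary}
If $(m,n)\ne(2,2)$, there is a Hermitian matrix on $\C^m\otimes\C^n$ whose entangled
shadow is not a finite linear combination of Dirichlet shadows of matrices of any
orders.
\end{corollary}

In this section we prove the upper bounds. The inequality $\iota(2,2)\le1$ follows from
the magic basis theorem \cite[Sec.~7.3]{real} and \eqref{eq:dirichlet}.

For any $m$ and $n$, the maximally entangled states modulo phase form a connected real
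algebraic manifold of dimension $2mn-m^2-1$. If $X$ is not constant, then up to a null
set this manifold is a finite disjoint union of semialgebraic charts having $X$ as the
first coordinate. The invariant measure has a semialgebraic density in each chart.
Therefore
\begin{equation}\label{eq:trivial}
\iota(m,n)\le2mn-m^2-2 .
\end{equation}
In particular Lemmas~\ref{lem:logs} and \ref{lem:detect} apply to every $\rho_A$. The
right side of \eqref{eq:trivial} is less than $7m^2$ for $n\le4m-2$. Larger $n$ are
covered by the following formula.

\begin{proposition}\label{prop:upper}
Let $n\ge4m-1$ and suppose that $\mathcal{P}^{\rm ent}_A$ is not a point mass. For
almost every $x$
\begin{equation}\label{eq:upper}
\rho_A(x)=\frac{c\,(K-1)}{2\pi}\int_{\R^r}\int_{\R}
\frac{d\eta\;dy}{\det\big(\1+\ii\eta(A-x)-\ii L(y)\big)},
\end{equation}
and the integral converges absolutely. Consequently $\rho_A$ is an $(m^2-1)$--fold
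integral.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:det} with $z=x+\ii\eps$ reads
\[
\E\big(\eps+\ii(X-x)\big)^{-K}=c\int\det\big(\eps+\ii(A-x)-\ii L(y)\big)^{-1}dy .
\]
Insert this in \eqref{eq:inversion}, put $\eps=1/\eta$ and replace $y$ by $y/\eta$. The
map $(\eta,y)\mapsto(-\eta,-y)$ conjugates the new integrand. This gives
\eqref{eq:upper}, once absolute convergence is known.

The region $|\eta|\le1$ is handled by \eqref{eq:SS} and \eqref{eq:weyl}. For
$|\eta|\ge1$ we integrate over $x\in\R$ as well. The matrix
$\Lambda=\eta x+\sum y_a\sigma_a$ then runs over all Hermitian matrices, so it is enough
to show that
\begin{equation}\label{eq:need}
\int_{|\eta|\ge1}\frac{d\eta}{|\eta|}\int w_\eta(\Lambda)\,d\Lambda<\infty,\qquad
w_\eta(\Lambda)=\frac1{\det(\1+|\eta A-\Lambda\otimes\1|)} .
\end{equation}
Let $w_\eta$ attain its maximum $w_*$ at $\Lambda_*$. The matrix $A$ is not of the form
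$\Lambda\otimes\1$, since $X$ is not constant. Hence $w_*\lesssim1/|\eta|$. By
\eqref{eq:SS},
\[
w_\eta(\Lambda)\,w_*\le\det(\1+|\Lambda-\Lambda_*|)^{-n}.
\]
Choose $\theta$ with $(2m-1)/n<\theta<1/2$. Then
\[
w_\eta(\Lambda)\le w_*^{1-\theta}w_\eta(\Lambda)^\theta\le
w_*^{1-2\theta}\det(\1+|\Lambda-\Lambda_*|)^{-n\theta},
\]
and \eqref{eq:need} follows from \eqref{eq:weyl}.

The integrand of \eqref{eq:upper} is the reciprocal of a polynomial in $\eta$ without
real zeros. Where the inner integral converges, it equals $2\pi\ii$ times the sum of the
residues in the upper half--plane. For a fixed degree and fixed multiplicities of the
zeros, the residues are rational in the zeros and the leading coefficient. By the
Tarski--Seidenberg theorem the real part of the inner integral is a semialgebraic
function of $(x,y)$. Only the $r$ integrations over $y$ remain.
\end{proof}

\section{Logarithms at the knots}\label{sec:knots}

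The first $m$ rows of a uniformly random $m'\times n$ matrix with orthonormal rows are
again uniformly distributed. Extending $A$ by zero and rescaling, we see that every
entangled shadow on $\C^m\otimes\C^n$ also occurs on $\C^{m'}\otimes\C^n$. Thus
\begin{equation}\label{eq:mono}
\iota(m,n)\le\iota(m',n),\qquad m\le m'\le n .
\end{equation}
In view of Lemma~\ref{lem:logs} and \eqref{eq:mono}, the lower bounds in parts (a), (b)
and (c) of Theorem~\ref{th:main} follow from Propositions~\ref{prop:qubit},
\ref{prop:minors} and \ref{prop:path}, respectively. In part (b) one takes
$s=\lfloor(m-1)/4\rfloor$, and there is nothing to prove if $s=0$.

\subsection{Case of a qubit}

\begin{proposition}\label{prop:qubit}
For $m=2$ and every $n\ge3$ there is a Hermitian matrix $A$ with $q(\rho_A)\ge2$.
\end{proposition}

\begin{proof}
Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Use the basis
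$\sigma_0/\sqrt2,\dots,\sigma_3/\sqrt2$ for the first two columns of $\psi$, and the
standard basis for the third. On these three columns define $A$ by
\begin{equation}\label{eq:six}
L(y)-A=\begin{pmatrix}
0&y_1&y_2&y_3&0&0\\
y_1&t_1&-\ii y_3&\ii y_2&-1&0\\
y_2&\ii y_3&0&-\ii y_1&-\ii&1\\
y_3&-\ii y_2&\ii y_1&-t_2&0&0\\
0&-1&\ii&0&y_3&y_1-\ii y_2\\
0&0&1&0&y_1+\ii y_2&-y_3
\end{pmatrix}.
\end{equation}
On the remaining columns let $A=t_3\1$.

We first check the hypothesis of Lemma~\ref{lem:local}, with the parameters
$-t_1,t_2,t_3$. A solution of \eqref{eq:hyp} has coordinates
$(\alpha,0,\beta,0,\zeta_1,\zeta_2)$ and vanishes on the remaining columns. Suppose
$y\ne0$. Rows 1 and 4 give $y_2\beta=0$ and $y_3\alpha+\ii y_1\beta=0$. If $\beta\ne0$,
then $y_2=0$, $y_3\neq0$ and $\alpha/\beta$ is imaginary. So $\Re\alpha\bar\beta=0$ in
every case. The matrix
\[
\psi\psi^*=\tfrac12(|\alpha|^2+|\beta|^2)\1+\Re(\alpha\bar\beta)\,\sigma_2+\zeta\zeta^*
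\]
is scalar, hence $\zeta=0$. Now row 6 gives $\beta=0$ and rows 2--4 give $\alpha=0$, a
contradiction. We may therefore fix $t_1,t_2,t_3$ close to $1$ so that \eqref{eq:local}
holds.

Put $R=|y|^2$. The last $2\times2$ block of \eqref{eq:six} has determinant $-R$.
Eliminating it changes only the block in rows and columns 2 and 3, which becomes
$\left(\begin{smallmatrix}a&b-\ii e\\b+\ii e&d\end{smallmatrix}\right)$ with
\[
a=t_1-\frac{y_3}R,\qquad b=\frac{y_1}R,\qquad e=y_3+\frac{y_2-y_3}R,\qquad
d=\frac{2y_2}R .
\]
The resulting determinant of order four is
\[
(y_1^2+y_2^2+ey_3)^2+y_3^2(b^2-ad)+t_2(d\,y_1^2-2b\,y_1y_2+a\,y_2^2).
\]
So the determinant of \eqref{eq:six} equals $-Q(y)$, where
\[
Q=R^3+2Ry_3(y_2-y_3)+(1-2t_1y_2)\,y_3^2+t_2y_2^2(t_1R-y_3).
\]
We have $2y_2^2|y_3|\le y_3^2+Ry_2^2$ and $2R|y_2y_3|\le|y|(y_3^2+Ry_2^2)$. As
$t_1,t_2$ are close to $1$, it follows that near the origin
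\[
Q\asymp y_3^2+Ry_2^2+R^3\asymp y_3^2+y_1^2y_2^2+y_2^4+y_1^6 .
\]
In a small neighborhood of the origin we therefore have, as $\tau\to0_+$,
\begin{equation}\label{eq:volQ}
\mathrm{vol}\{Q\le\tau\}\asymp\tau^{1/2}\int_0^{\tau^{1/6}}
\min\Big(\tau^{1/4},\frac{\tau^{1/2}}{y_1}\Big)dy_1\asymp\tau\log\frac1\tau .
\end{equation}

Zero is a simple eigenvalue of $A$. Near $(0,0)$ we can thus write
$P(z,y)=(z-g(y))\,u(z,y)$, where $u$ is real analytic and does not vanish, and $g/Q$ is
a nonvanishing real analytic function. Replacing $u(\ii\eps,y)$ by $u(0,y)$ changes
$1/P(\ii\eps,y)$ by $O(1)$. After this replacement the real part of $1/P$ has constant
sign and size $\asymp Q/(Q^2+\eps^2)$, while $|1/P|\asymp1/(Q+\eps)$. By
\eqref{eq:volQ} both have integrals $\asymp\log^2(1/\eps)$ against a cutoff $\chi$ with
small support. Since $\ii^{\,r}=-\ii$, formula \eqref{eq:local} gives
\[
|\Im G(\ii\eps)|\asymp|G(\ii\eps)|\asymp\log^2(1/\eps).
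\]
Lemma~\ref{lem:detect}(i) completes the proof.
\end{proof}

\subsection{Case of arbitrary $n$}

Let $T$ be a complex matrix of order $s$. It has $2s-1$ diagonals, counting the main
one and those parallel to it. Let $T_j$ be the square submatrix whose main diagonal is
the $j$-th of these. Order the entries of $T$ row by row, from left to right. The
lexicographically leading monomial of each minor is its diagonal term, so the leading
monomial of
\[
\Delta(T)=\prod_j\det T_j
\]
is the product of all $s^2$ entries. Products of minors with this property are familiar
from the theory of Frobenius splitting \cite{Knutson}. Here the property yields one
logarithm for each entry of $T$.

\begin{lemma}\label{lem:minors}
As $\delta\to0_+$,
\[
\mathcal{I}(\delta):=\int_{\max|T_{ab}|\le1}
\frac{dT}{\prod_j\det(\delta^2+T_j^*T_j)}\asymp\log^{s^2}\frac1\delta .
\]
\end{lemma}

\begin{proof}
Let $d=s^2$ and call the entries $t_1,\dots,t_d$ in the order above. A polynomial with
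leading monomial $t_1\cdots t_d$ has the form $t_1\Delta_1+\Delta_0$, where
$\Delta_0,\Delta_1$ do not involve $t_1$ and $\Delta_1$ has leading monomial
$t_2\cdots t_d$. For $0<\tau<1$, integration over the unit disc gives
\[
\int_{|t_1|\le1}|t_1\Delta_1+\Delta_0|^{2\tau-2}\,d^2t_1\le
\frac\pi\tau\,|\Delta_1|^{2\tau-2}.
\]
By induction $\int|\Delta|^{2\tau-2}dT\le(\pi/\tau)^d$. The matrices $T_j$ have $d$
singular values in total, so the denominator in $\mathcal{I}(\delta)$ is at least
$\delta^{2\tau d}|\Delta|^{2-2\tau}$. The choice $\tau=1/\log(1/\delta)$ gives the upper
bound.

On a finite set of monomials the lexicographic order is induced by a weight vector.
Since $\Delta$ is homogeneous, we may shift and rescale the weights. We obtain a closed
cube $\Gamma\subset\{a\in\R^d:\ a_i>0,\ \sum a_i<1\}$ such that the leading monomial
dominates $\Delta$ when $|t_i|=\delta^{a_i}$, $a\in\Gamma$ and $\delta$ is small. On this
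set $|\Delta|\asymp\prod|t_i|\ge\delta$. The singular values are bounded and their
product is $|\Delta|$, so each of them is $\gtrsim\delta$. The integrand is then
$\gtrsim\prod|t_i|^{-2}$, whose integral over this set is $\asymp\log^d(1/\delta)$.
\end{proof}

\begin{proposition}\label{prop:minors}
Let $s\ge1$, $m=3s+1$ and $n\ge4s+1$. There is a positive semidefinite matrix $A$ with
$q(\rho_A)\ge s^2$.
\end{proposition}

\begin{proof}
Write $\sqrt m\,\psi=U=(Y\ \ Z)$ with $Y$ square, so that $UU^*=\1$. Split the row
indices into $1$, $2$, the set $I$ of the next $s$ indices, and the set $J$ of the last
$2s-1$. Let $T$ be the submatrix of $Z$ in the rows $I$ and the first $s$ columns, and
label its submatrices $T_j$ by $j\in J$. If $T_j$ occupies the rows $I_j$ and the columns
$C_j$, put $v_j=(\overline{Z_{jl}})_{l\in C_j}$. Consider two groups of linear forms in
$U$:
\begin{enumerate}
\item the entries $Y_{ij}$ with $i<j$; all entries of $Z$ other than $Z_{21}$ and those
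used in $T$ or in some $v_j$; and the form $Z_{21}-\sum_{j\ge3}(Y_{jj}-Y_{11})$;
\item the form $Y_{22}-Y_{11}$, and the entries $Y_{ji}$ with $j\in J$, $i\in I_j$.
\end{enumerate}
Define $A$ by letting $X=\ev{\psi}{A}{\psi}$ be the sum of the squared moduli of all
these forms.

The first two rows serve to make the minimum of $X$ unique. If $X=0$, the only nonzero
entry of the first row is $Y_{11}$, so $|Y_{22}|=|Y_{11}|=1$ and $Z_{21}=0$. Hence
$\sum_{j\ge3}(Y_{jj}-Y_{11})=0$. Since $|Y_{jj}|\le1$, this forces $U=Y_{11}(\1\ \ 0)$. By
compactness, small values of $X$ are taken only near this state.

Fix the phase by $Y_{11}>0$. Near $(\1\ \ 0)$ the constraint $UU^*=\1$ linearizes to
$dY+dY^*=0$. So the entries of $Z$, the entries $Y_{ij}$ with $i<j$, and the numbers
$\theta_j=\Im Y_{jj}$ with $j\ge2$ are local coordinates. Equivalently we may use
$(w,\xi)$, where $w$ consists of $\theta_2$ and the forms of the first group, and
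\[
\xi=\big(T,\ (v_j)_{j\in J},\ \theta_3,\dots,\theta_m\big).
\]
Then $X=|w|^2+|F(w,\xi)|^2$, where $F$ consists of $\Re(Y_{22}-Y_{11})$ and the entries
$Y_{ji}$ of the second group. As $F$ is smooth, $X\asymp|w|^2+|F(0,\xi)|^2$.

Let $w=0$. Then $Y_{11}=1$, $Y_{21}=0$ and $Y_{22}=(1-|Z_{21}|^2)^{1/2}$. If $U_j$ and
$e_j$ denote the rows of $U$ and of $(\1\ \ 0)$, then
\[
Z_{21}=-\frac12\sum_{j\ge3}|U_j-e_j|^2+\ii\sum_{j\ge3}\theta_j,
\qquad\sum_{j\ge3}|U_j-e_j|^2\asymp|\xi|^2 .
\]
Thus $1-Y_{22}\asymp|\xi|^4+(\sum_{j\ge3}\theta_j)^2$. Moreover $Y$ is lower triangular,
so up to the phases of its columns it is the Cholesky factor of $\1-ZZ^*$. For $j\in J$
and $i\in I_j$ this gives
\[
|Y_{ji}|=|(ZZ^*)_{ij}|+O(|Z|^4)=|(T_jv_j)_i|+O(|\xi|^4).
\]
Altogether
\[
X^{1/2}\asymp|w|+|\xi|^4+\Big(\sum_{j\ge3}\theta_j\Big)^2+\sum_{j\in J}|T_jv_j| .
\]

Up to constant factors in $\delta$, the event $X\le\delta^4$ is therefore given by
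\[
|w|\le\delta^2,\qquad|\xi|\le\delta^{1/2},\qquad
\Big|\sum_{j\ge3}\theta_j\Big|\le\delta,\qquad|T_jv_j|\le\delta^2 .
\]
The variables $w$ and $\theta_3,\dots,\theta_m$ contribute a power of $\delta$ to its
volume. Rescale $T$ and the $v_j$ by $\delta^{1/2}$. For bounded $T_j$ of order $k$, the
singular value decomposition gives
\[
\mathrm{vol}\{v\in\C^k:\ |v|\le1,\ |T_jv|\le\delta\}\asymp
\frac{\delta^{2k}}{\det(\delta^2+T_j^*T_j)} .
\]
Hence, for some $\gamma>0$, Lemma~\ref{lem:minors} yields
\[
\Pr\{X\le\delta^4\}\asymp\delta^\gamma\,\mathcal{I}(\delta)\asymp
\delta^\gamma\log^{s^2}(1/\delta).
\]
The leading term of \eqref{eq:expansion} to the right of zero must then contain
$\log^{s^2}x$.
\end{proof}

\subsection{Case of large $n$}

To reach the exact value, each of the $r$ variables $y_a$ has to contribute a logarithm.
We first describe a pencil of order $k=r+2$ with this property, and then realize it as a
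Schur complement of $L(y)-A$.

Take the path with vertices $0,\dots,r+1$ and give the edge $\{j,j+1\}$ the weight $b_j$,
where
\[
b_1=1,\qquad(b_0,b_2,b_3,\dots,b_r)=\kappa\,(y_1,y_2,y_3,\dots,y_r).
\]
Let $B(y)=B_0+\sum_ay_aB_a$ be its weighted adjacency matrix. The constant $\kappa>0$ is
fixed so small that
\begin{equation}\label{eq:gram}
\1+\sum_{a=1}^rB_a\otimes\sigma_a>0 .
\end{equation}
The matrix $\Sigma=\mathrm{diag}(1,-1,1,\dots)$ anticommutes with $B(y)$. Expansion over
the matchings $M$ of the path gives
\[
D(\lambda,y):=\det\big(\lambda-\ii B(y)\big)=\sum_M\lambda^{k-2|M|}\prod_{j\in M}b_j^2 .
\]

\begin{lemma}\label{lem:path}
Let $\Phi_\eps(y)=1/\det\big(\eps-\ii B(y)-\ii|y|^4\Sigma\big)$. Then $\Re\Phi_\eps>0$,
and as $\eps\to0_+$
\[
\int_{|y|\le1}|\Phi_\eps|\,dy\ \lesssim\ \frac1\eps\log^{r-1}\frac1\eps\ \lesssim\
\int_{|y|\le\eps^{1/4}}\Re\Phi_\eps\,dy .
\]
\end{lemma}

\begin{proof}
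Put $\lambda=(\eps^2+|y|^8)^{1/2}$. A matching covers equally many even and odd vertices.
Hence $1/\Phi_\eps$ equals $D(\lambda,y)$ for even $k$, and
$(\eps-\ii|y|^4)\lambda^{-1}D(\lambda,y)$ for odd $k$. In both cases
\[
|\Phi_\eps|=\frac1{D(\lambda,y)}\le\frac1{D(\eps,y)},\qquad
\Re\Phi_\eps\ge\frac{\eps}{\lambda\,D(\lambda,y)} .
\]
For $|y|\le\eps^{1/4}$ we have $\lambda\le\sqrt2\,\eps$. So it is enough to prove both
estimates with the integrand $1/D(\eps,y)$.

Write $D(\eps,y)=\alpha+\beta b_0^2$, with $\alpha$ and $\beta$ independent of $b_0$. In
$\alpha$ keep only the matchings made of odd edges, and in $\beta$ only those made of even
edges. Since the path has $k-1$ edges, we obtain
\[
\alpha\beta\ge\eps^2\prod_{j=1}^r(b_j^2+\eps^2).
\]
Now $\int_\R db_0/D=\pi(\alpha\beta)^{-1/2}$, and each of $b_2,\dots,b_r$ contributes a
factor $O(\log(1/\eps))$. This is the first estimate.

For the second, attach to the vertices the numbers
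\[
u_0=u_{r+1}=\eps,\qquad u_2=1/u_1\in[1,\eps^{-1/8}],\qquad
u_3,\dots,u_r\in[\eps,\eps^{3/4}],
\]
and put $b_j^*=(u_ju_{j+1})^{1/2}$. Then all $u_j\ge\eps$, $b_1^*=1$, and
$b_j^*\le\eps^{5/16}$ for $j\ne1$. Suppose $b_j^*\le b_j\le2b_j^*$ for all $j\ne1$. Then
$|y|\le\eps^{1/4}$ for small $\eps$, and every term of $D(\eps,y)$ is at most
\[
4^k\prod_{j=0}^{r+1}u_j=4^k\,\eps\prod_{j=0}^rb_j^*\ \lesssim\ \eps\,y_1\cdots y_r .
\]
The map from $(\log u_2,\dots,\log u_r)$ to $(\log b_j^*)_{j\ne1}$ is affine, with a fixed
injective linear part. In the coordinates $\log y_a$ the points just described thus form a
slab of fixed thickness over an $(r-1)$--dimensional parallelepiped with sides
$\asymp\log(1/\eps)$. Its measure with respect to $dy/(y_1\cdots y_r)$ is
$\gtrsim\log^{r-1}(1/\eps)$.
\end{proof}

\begin{proposition}\label{prop:path}
For $m\ge2$ and $n\ge m^5+m^3$ there is a Hermitian matrix $A$ with
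$q(\rho_A)\ge m^2-1$.
\end{proposition}

\begin{proof}
{\sl Construction.} Divide the matrix \eqref{eq:gram} by $m$, take its positive square
root, and cut the root into $k$ horizontal strips $\psi_0,\dots,\psi_{k-1}$ of size
$m\times mk$. Regard the strips as vectors supported on the first $mk$ columns. From
$\psi_j\psi_i^*=(\delta_{ij}\1+\sum_a(B_a)_{ij}\sigma_a)/m$ we get
\[
\langle\psi_i|\psi_j\rangle=\delta_{ij},\qquad
\langle\psi_i|\sigma_a\psi_j\rangle=(B_a)_{ij}\quad(1\le a\le r).
\]
Let $\mathcal{S}\cong\C^k$ be the span of the $\psi_j$, and let $\mathcal{F}$ be its
orthogonal complement within the first $mk$ columns. The square root is invertible, so the
vectors $\sigma_a\psi_j$ with $0\le a\le r$ form a basis of
$\mathcal{S}\oplus\mathcal{F}$. Hence the projections $\phi_{ja}$ of $\sigma_a\psi_j$ onto
$\mathcal{F}$, for $1\le a\le r$, form a basis of $\mathcal{F}$.

For each of these $kr$ pairs $(j,a)$ take $m$ further columns. In this square block let
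$e_{ja}=\sigma_0/\sqrt m$ and $f_{jab}=\sigma_b/\sqrt m$, $1\le b\le r$. The $e_{ja}$ span a
space $\mathcal{E}\cong\C^k\otimes\C^r$, and the $f_{jab}$ span a space
$\mathcal{F}'\cong\C^k\otimes\C^r\otimes\C^r$. We have used $mk(1+r)=m^5+m^3$ columns.
Define an isomorphism $V:\mathcal{E}\to\mathcal{F}$ by $Ve_{ja}=\phi_{ja}$. For
$v\in\mathcal{S}$ and $e\in\mathcal{E}$ we then have
\begin{equation}\label{eq:action}
L(y)v=(B(y)-B_0)v+V(v\otimes y),\qquad L(y)e=e\otimes y\in\mathcal{F}' .
\end{equation}
For $|t|<1/2$ let $A$ be the direct sum of
\[
-B_0\ \text{ on }\mathcal{S},\qquad V+V^*\ \text{ on }\mathcal{F}\oplus\mathcal{E},\qquad
(\Sigma+t)\otimes\1\otimes\1\ \text{ on }\mathcal{F}',
\]
and of $(1+t)\1$ on the unused columns. It is invertible on $\mathcal{S}^\perp$.

{\sl Localization.} Let $\psi=v+\phi+e+f$, with components in
$\mathcal{S},\mathcal{F},\mathcal{E},\mathcal{F}'$. Write $L=L(y)$, and denote orthogonal
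projections by subscripts. By \eqref{eq:action}, the condition $(L-A)\psi\in\mathcal{S}$
means
\begin{equation}\label{eq:system}
Ve=V(v\otimes y)+(L\phi)_{\mathcal{F}},\quad
V^*\phi=(Lf)_{\mathcal{E}},\quad
(\Sigma+t)f=e\otimes y+(Lf)_{\mathcal{F}'} .
\end{equation}
The parameter $t$ multiplies the projector onto $\mathcal{F}'$ and the unused columns. If
$f=0$ and $y\ne0$, the equations \eqref{eq:system}, read from right to left, give $e=0$,
$\phi=0$ and $v=0$. So Lemma~\ref{lem:local} applies, and \eqref{eq:local} holds for almost
every $t$.

{\sl The Schur complement.} Let $|v|=1$ and let $y$ be small. The last two equations of
\eqref{eq:system} give $|f|\lesssim|y||e|$ and $|\phi|\lesssim|y|^2|e|$. It follows in turn
that
\begin{gather*}
e=v\otimes y+O(|y|^4),\qquad f=(\Sigma+t)^{-1}v\otimes y\otimes y+O(|y|^3),\\
V^*\phi=|y|^2(\Sigma+t)^{-1}v\otimes y+O(|y|^4),
\end{gather*}
uniformly in $t$. For a unit vector $v'\in\mathcal{S}$ we conclude that
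\begin{align*}
\ev{v'}{L-A}{\psi}&=\ev{v'}{B(y)}{v}+\langle v'\otimes y|V^*\phi\rangle\\
&=\ev{v'}{B(y)+|y|^4(\Sigma+t)^{-1}}{v}+O(|y|^5).
\end{align*}
This determines the Schur complement of $L-A$ on $\mathcal{S}$. The coupling between
$\mathcal{S}$ and $\mathcal{S}^\perp$ is $O(|y|)$. Hence the Schur complement of
$\ii\eps+L-A$ is
\[
\ii\eps+B(y)+|y|^4\Sigma+O\big((|t|+|y|)|y|^4+\eps|y|^2\big).
\]
By anticommutation $(B+|y|^4\Sigma)^2=B^2+|y|^8$. The inverse of the main term therefore has
norm at most $(\eps^2+|y|^8)^{-1/2}$, and the error changes the determinant by a factor
$1+O(|t|+|y|)$. Let $d_t$ be the determinant of $-A$ on $\mathcal{S}^\perp$, which is real and
nonzero. Since $\ii^k=-\ii^{\,r}$, we arrive at
\[
\frac{\ii^{\,r}}{P(\ii\eps,y)}=-\frac{\Phi_\eps(y)}{d_t}\big(1+O(|t|+|y|+\eps)\big).
\]

{\sl Conclusion.} The constants in Lemma~\ref{lem:path} depend neither on $t$ nor on $\chi$.
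Choose an admissible $t$ and the support of $\chi$ so small that, for small $\eps$, the
integral of the error is less than half of the lower bound in that lemma. Then
\eqref{eq:local} gives
\[
|\Re G(\ii\eps)|\asymp|G(\ii\eps)|\asymp\eps^{-1}\log^{r-1}(1/\eps).
\]
By Lemma~\ref{lem:detect}(ii), $q(\rho_A)\ge r$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Concluding remarks}

One feature of the formula for the real shadow survives for entangled shadows. The number of
integrations stays bounded when the larger subsystem grows. The bound depends on the smaller
subsystem, and for $n\ge m^5+m^3$ it is exactly the number $m^2-1$ of real conditions which
define maximal entanglement. In this range $m^2-1$ is also the highest power of the logarithm
that can occur at a knot. For two subsystems of equal size, Theorem~\ref{th:main}(b) shows that
direct integration over a level set, which uses $m^2-2$ variables, can be shortened by at most
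a constant factor.

These statements concern the worst matrix $A$, and special matrices can have much simpler
shadows. They also concern semialgebraic integrands, so a logarithm in a formula is counted as
an integration. We have not determined the exact value of $\iota(m,n)$ in general for
$n<m^5+m^3$. In particular it would be of interest to know whether $\iota(m,m)/m^2$ has a limit.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:logs}]
We use the theorem of Comte, Lion and Rolin \cite{CLR}. In a globally subanalytic family of
sets, the parameters for which the volume is finite form a globally subanalytic set. On that set
the volume is a polynomial in globally subanalytic functions and their logarithms. Apply this to
the regions under the graphs of the positive and negative parts of $h(x,\cdot)$. A globally
subanalytic function of one variable is a Puiseux series near $0_+$. So on some interval
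$(0,\delta)$ formula \eqref{eq:expansion} holds with a finite upper limit of summation, and
$\int|h(x,s)|\,ds\le x^{-C}$ for some $C$.

It remains to bound that upper limit. The integral
\[
Z(\lambda)=\int_0^\delta x^\lambda\rho(x)\,dx
=\int_0^\delta\!\!\int_{\R^p}x^\lambda h(x,s)\,ds\,dx
\]
converges absolutely for large $\Re\lambda$ and continues meromorphically. A nonzero term
$x^\beta\log^jx$ produces a pole of order at least $j+1$ at $-\beta-1$. We must show that all
poles have order at most $p+1$.

Up to a null set, the domain is a finite disjoint union of open semialgebraic sets on which $h$
is analytic and algebraic. Discard those on which $h$ vanishes identically. For each of the
others, resolve the singularities of the projective closure of the graph of $h$, so that the
boundary of the set and the divisors of $x$ and of $h\,dx\wedge ds$ have normal crossings. As in
\cite{Atiyah}, a partition of unity then writes $Z$ as a finite sum of integrals
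\[
\int_{(0,\infty)^{p+1}}e(u)^\lambda\phi(u)\prod_{i=1}^{p+1}u_i^{a_i\lambda+b_i}\,du .
\]
Here $e>0$ and $\phi$ are smooth, $\phi$ has compact support, and $a_i\ge0$ and $b_i$ are
integers. Absolute convergence forces $b_i\ge0$ when $a_i=0$. Integration by parts shows that
each variable raises the order of a pole by at most one. The same argument applies to the left
of zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
Put $q=q(\rho)$. All exponents $\beta$ in \eqref{eq:expansion} exceed $-1$, because $\rho$ is
integrable. The part of the distribution away from zero and the terms with $\beta>K-1$
contribute $O(1)$ to $G(\ii\eps)$. What remains is a finite real combination of integrals
\[
\int_0^\delta\frac{x^\beta\log^lx}{(\ii\eps\mp x)^K}\,dx,\qquad-1<\beta\le K-1,\quad l\le q .
\]
For $\beta=K-1$ such an integral is a real multiple of $\log^{l+1}\eps$, up to an error
$O(|\log\eps|^l)$. For $\beta<K-1$ it equals
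\[
\eps^{\beta+1-K}\int_0^\infty\frac{u^\beta(\log\eps+\log u)^l}{(\ii\mp u)^K}\,du+O(1).
\]
Therefore
\[
G(\ii\eps)=\sum_{\alpha<0}\eps^\alpha Q_\alpha(\log\eps)+a\log^{q+1}\eps+O(|\log\eps|^q),
\]
where the sum is finite, the $Q_\alpha$ are polynomials of degree at most $q$, and $a$ is real.
The coefficient of degree $q$ in $Q_{-1}$ is purely imaginary, since
\[
\int_0^\infty\frac{u^{K-2}\,du}{(\ii\mp u)^K}=\frac{(\mp1)^{K}}{\mp\ii\,(K-1)} .
\]

In case (i) all $Q_\alpha$ vanish, so $\Im G(\ii\eps)=O(|\log\eps|^q)$ and $q\ge j$. In case
(ii) the $Q_\alpha$ with $\alpha<-1$ vanish, so $\Re G(\ii\eps)=o(\eps^{-1}|\log\eps|^q)$ and
$q>j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The form $\ev{\psi}{L(y)}{\psi}$ vanishes on $\omega_{m,n}$. Hence any $\psi\in\omega_{m,n}$
with $A\psi=L(y)\psi$ is a critical point of $\ev{\psi}{A}{\psi}$ on $\omega_{m,n}$, with
critical value zero. On the open set where some $\Pi_j\psi\ne0$, this function is a submersion
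in $(\psi,t)$. By the parametric form of Sard's theorem, for almost all $t$ it has no such
critical point in that set. Fix such a $t$ and consider
\[
F(y,\psi)=\ev{\psi}{A-L(y)}{\psi}
\]
on the product of $\R^r$ and the unit sphere. Its critical points at level zero are the
solutions of $\psi\in\omega_{m,n}$, $A\psi=L(y)\psi$. By the hypothesis they all have $y=0$.

By \eqref{eq:gauss}, $1/P(z,y)=\E_\psi(z-F(y,\psi))^{-N}$. Let $\phi(y)$ be smooth, with compact
support not containing the origin. The image of the measure $\phi(y)\,dy\,d\psi$ under $F$ has a
smooth density near zero. Integration by parts then shows that
$\int\phi(y)\,dy/P(\ii\eps,y)$ is bounded as $\eps\to0_+$.

A dyadic partition of unity writes $1-\chi$ as one such function plus
$\sum_{j\ge j_0}\phi(2^{-j}y)$, with a fixed $\phi$ supported in an annulus and with $j_0$ as
large as we like. After rescaling, the $j$-th term contributes $2^{j(r-N)}$ times an integral of
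the same kind, in which $A$ and $\eps$ are replaced by $2^{-j}A$ and $2^{-j}\eps$. For $A=0$ the
function $F$ has no critical points with $y\ne0$, because zero is a regular value of $\mu$. So
these integrals are bounded uniformly in $j\ge j_0$ and $\eps$. Since $N>r$, the sum over $j$
converges, and \eqref{eq:local} follows from \eqref{eq:det}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Shd1} C.~F. Dunkl, P.~Gawron, J.~A. Holbrook, Z.~Pucha{\l}a, K.~\.Zyczkowski,
Numerical shadows: measures and densities on the numerical range,
Linear Algebra Appl. 434 (2011), arXiv:1010.4189.

\bibitem{GS} T.~Gallay, D.~Serre, The numerical measure of a complex matrix,
Comm. Pure Appl. Math. 65 (2012), arXiv:1009.1522.

\bibitem{restricted} Z.~Pucha{\l}a, J.~A. Miszczak, P.~Gawron, C.~F. Dunkl, J.~A. Holbrook,
K.~\.Zyczkowski, Restricted numerical shadow and geometry of quantum entanglement,
J. Phys. A 45 (2012), arXiv:1201.2524.

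\bibitem{real} C.~F. Dunkl, P.~Gawron, {\L}.~Pawela, Z.~Pucha{\l}a, K.~\.Zyczkowski,
Real numerical shadow and generalized B-splines,
Linear Algebra Appl. 479 (2015), arXiv:1409.4941.

\bibitem{LR} J.-M. Lion, J.-P. Rolin, Int\'egration des fonctions sous-analytiques et volumes
des sous-ensembles sous-analytiques, Ann. Inst. Fourier 48 (1998) 755--767.

\bibitem{CLR} G.~Comte, J.-M. Lion, J.-P. Rolin, Nature log-analytique du volume des
sous-analytiques, Illinois J. Math. 44 (2000) 884--888.

\bibitem{HMZ} S.~Hassani, J.-M. Maillard, N.~Zenine, On the diagonals of rational functions:
the minimal number of variables (unabridged version), arXiv:2502.05543.

\bibitem{HK} A.~Harder, J.~Kramer-Miller, The diagonal and Hadamard grade of hypergeometric
functions, arXiv:2504.10354.

\bibitem{SS} E.~Seiler, B.~Simon, An inequality among determinants,
Proc. Natl. Acad. Sci. USA 72 (1975) 3277--3278.

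\bibitem{KPW} A.~Kume, S.~P. Preston, A.~T.~A. Wood, Saddlepoint approximations for the
normalizing constant of Fisher--Bingham distributions on products of spheres and Stiefel
manifolds, Biometrika 100 (2013) 971--984.

\bibitem{Knutson} A.~Knutson, Frobenius splitting, point-counting, and degeneration,
arXiv:0911.4941.

\bibitem{Atiyah} M.~F. Atiyah, Resolution of singularities and division of distributions,
Comm. Pure Appl. Math. 23 (1970) 145--150.

\end{thebibliography}
\end{document}
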